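# Row-wise Group Recovery: The Sharp Local Sample Size for the Oracle Property in Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider federated multivariate regression in which each predictor divides the clients into its own latent groups. Zhou, Li and Zheng (2025) show that the oracle estimator is one of the local minimizers of a row-wise fusion objective. We determine when this estimator can be found from the data. Consider Gaussian designs, $M$ clients, at most $K$ groups of comparable size per predictor, and a sufficiently large pooled sample. The minimax number of observations per client is, with exact leading constant,

$$
n^*=\max\left\{\frac{2\log(Mh)}{\log(1+\beta)},\ \frac{2\{\log(Mh)+\kappa\log K\}}{\log(1+\kappa\beta)}\right\},\qquad \beta=\frac{b^2}{4\sigma^2}.
$$

Here $b$ is the gap between groups, $\sigma$ is the noise level, $h$ bounds the number of heterogeneous predictors, and $\kappa$ bounds how many of them act along any one response direction. Above $(1+\epsilon)n^*$, an explicit estimator equals the oracle with probability tending to one. Below $(1-\epsilon)n^*$, every method fails in the worst case, even when the group coefficients are known. The result covers clients with far fewer observations than active predictors, down to one observation each. We also give a polynomial-time method that attains $n^*$ when interference between predictors is weak.

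**Keywords:** personalized federated learning, row-wise fusion, oracle property, exact recovery, Brascamp–Lieb inequality

## 1. Introduction

Two clients in a federation may agree on the effect of one predictor and disagree on that of another. Zhou, Li and Zheng (2025) model this by letting each row of the coefficient matrix partition the clients in its own way. Their main statistical result, Theorem 2, concerns the sparse row-wise fusion (SROF) objective. It states that the least squares estimator that knows all the partitions is, with high probability, a local minimizer. The displayed separation condition is $b\gg\sqrt{q/N_{\min}}$, where $q$ is the number of responses and $N_{\min}$ is the smallest pooled sample size of a group.

A nonconvex objective can have many local minimizers, and the theorem does not say how to select the right one. No pooled separation condition alone can ensure that this is possible, because a client's memberships must be read from its own data. We therefore ask how many observations each client needs, and we answer this up to a factor $1+o(1)$.

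**Challenge.** With $h$ heterogeneous predictors there are up to $K^h$ client types, so no two clients need share a model. When a client has fewer observations than active predictors, it cannot estimate its own coefficients for later clustering. Errors in different rows can also cancel one another. A sharp constant requires controlling all these cancellations while the group coefficients are still unknown.

**Our Contributions.**

1. **An attainable oracle property.** A specified estimator equals the oracle once $n\ge(1+\epsilon)n^*$ (Theorem 1). Its pooled sample conditions are, up to logarithms, conditions already imposed by Zhou et al.
2. **A matching converse.** For $n\le(1-\epsilon)n^*$, the worst-case success probability of every estimator tends to zero (Theorem 2). The two bounds match for every signal-to-noise ratio and every $\kappa$.
3. **A polynomial-time method.** In the dense model with comparable gaps, order $(\sigma^2/b^2+\kappa)\log(Mp)$ observations per client suffice in polynomial time. The constant is optimal when $\kappa\beta\to0$ (Theorem 3).

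### 1.1 Related Work and Our Distinctions

**Fusion across clients.** Oracle theorems for local minimizers of concave fusion objectives appear in Ma and Huang (2017) and, for predictor-specific groups, in Yang, Yan and Huang (2019). Geng et al. (2026) prove a theorem of the same form for federated tail index regression. Stokell, Shah and Tibshirani (2021) pointed out that such statements can hold at separations where no estimator recovers the groups. They proved a global result for a univariate model.

Li and Li (2026) obtain minimax-order Frobenius error bounds for convex pairwise fusion under Gaussian designs. Their sparse result needs $n\gtrsim s\log(ep/s)+\log(Mp)$ for $s$ active predictors. Their exact pooling result concerns clients that share a whole coefficient vector. She, Hu and Sun (2026) show that within-row clustering need not by itself improve the order of the minimax risk. To our knowledge, no sharp threshold for exact row-wise recovery was known.

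**Exact recovery.** With one predictor, our problem is close to Gaussian mixture clustering, for which sharp thresholds are known (Ndaoud 2022, Chen and Yang 2021). With one client, one response and known values, it is the MIMO detection problem. The first term of $n^*$ corresponds to the maximum-likelihood threshold of that problem (Hassibi et al. 2014), which Papailiopoulos (2026) attains in polynomial time for square systems. The second term is a capacity bound of the kind found in sparse binary regression (Reeves, Xu and Zadik 2019). Here the values are unknown vectors in arbitrary position.

**Tools.** Our pilot analysis uses the likelihood affinity argument of Barron and Cover (1991). We also use one-step debiasing (Zhang and Zhang 2014) and spectral clustering (Kumar and Kannan 2010). The new step is Lemma 1. It replaces the Gaussian design by a Gaussian matrix in response space, which makes the sum over client types factor across rows, and then applies the Brascamp–Lieb inequality. Brakensiek et al. (2025) use a discrete version of that inequality, in a related spirit, for list recovery of codes.

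## 2. Problem Formulation

### 2.1 Model

Client $m\in[M]$ observes

$$
Y_m=X_m\Theta_m^*+E_m,\qquad X_m\in\mathbb R^{n\times p},\quad \Theta^*_m\in\mathbb R^{p\times q}.
$$

All rows of all the $X_m$ and $E_m$ are independent. The rows of $X_m$ have law $N(0,\Sigma_m)$. Each noise row $e$ satisfies $\mathbb E\exp\langle u,e\rangle\le\exp(\sigma^2\|u\|^2/2)$ for all $u$, so the responses may be correlated. Put $N=Mn$.

Let $\Theta_{m(j)}$ be row $j$ of $\Theta_m$. The *codebook* of an array $\Theta=(\Theta_m)$ is $\Xi=(\Xi^1,\dots,\Xi^p)$, where $\Xi^j$ is the set of values taken by $\Theta_{m(j)}$ as $m$ varies. A *codeword*, written $\theta\in\Xi$, is a $p\times q$ matrix whose row $j$ lies in $\Xi^j$ for every $j$. Let $P_j$ be the orthogonal projection onto the span of the differences of points of $\Xi^j$.

The class $\mathcal C$ consists of the codebooks with the following properties.

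- **Heterogeneity.** Each $\Xi^j$ has at most $K$ points, at mutual distances at least $b$.
- **Sparsity.** At most $s$ of the sets differ from $\{0\}$, where $s\le p$. Nonzero points have norm in $[d,\Lambda]$, where $d>0$ and $\Lambda\ge d+Kb$.
- **Overlap.** $\sum_jP_j\preceq\kappa I_q$, for an integer $1\le\kappa\le s$.

The overlap condition is no restriction when $\kappa=s$. Taking traces shows that at most $h=\min(s,\kappa q)$ of the sets have more than one point.

The parameter space $\mathcal P$ consists of the arrays whose codebook is in $\mathcal C$ and in which each value of each row is taken by at least $\alpha M$ clients. The memberships are otherwise arbitrary. In particular, $\alpha N\le N_{\min}\le N$.

### 2.2 Background on the Oracle Property

For predictor $j$, a group is a set of clients sharing one value of row $j$. The *oracle estimator* $\widehat\Theta^{\rm or}$ is least squares given all the groups and given which of them have value zero. Write $\Xi_1^*$ for the matrix of nonzero group values and $\mathbb X_1$ for the corresponding pooled design.

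Zhou et al. conclude that some local minimizer of SROF equals $\widehat\Theta^{\rm or}$. We seek a function of the data that equals $\widehat\Theta^{\rm or}$ with probability tending to one, uniformly over $\mathcal P$.

## 3. Row-wise Decoding: The Algorithms

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. For two codebooks, $\varrho_2$ and $\varrho_\infty$ are the $\ell_2$ and $\ell_\infty$ norms of the vector of their $p$ row-wise Hausdorff distances. Given $\epsilon\in(0,1)$, put $\eta=\epsilon/100$ and $g=\alpha M/2$. The algorithms use $\sigma$ and the parameters that define $\mathcal P$.

### 3.1 The RowDecode Algorithm

Each client is decoded against a codebook learned from the other clients. An array on $M-1$ clients is *admissible* if its codebook is in $\mathcal C$ and each value is taken at least $g$ times.

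We use a finite net $\mathcal N\subset\mathcal C$. Fix the active rows and the sizes $|\Xi^j|$, and regard the corresponding codebooks as ordered lists of points. Take a maximal $\sigma/N^2$-separated family, measuring distance by the largest displacement of a point. Let $\mathcal N$ be the union of these families. The volume bound gives

$$
|\mathcal N|\le(1+Kp)^s(1+2\Lambda N^2/\sigma)^{sKq}.\tag{1}
$$

Step 2 below is used only under condition (A2a) of Section 4, and only when $b\le\sigma$. In that case each client reserves $n'=\lfloor\eta n\rfloor$ observations $(X'_m,Y'_m)$. Otherwise $n'=0$.

**Algorithm 1 (RowDecode).** Run Steps 1–3 for each client $m_0$, and then run Step 4.

1. **Pilot.** Use the unreserved data of the clients $m\ne m_0$. Minimize the residual sum of squares over admissible arrays with codebook in $\mathcal N$. Call the minimizer $\widetilde\Theta$ and its codebook $\widetilde\Xi$.
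2. **Sharpen.** Put $V_m=\widetilde\Theta_m+X_m'^\top(Y'_m-X'_m\widetilde\Theta_m)/n'$. Select an admissible array $\Theta$, with codebook $\check\Xi$, such that $\varrho_2(\check\Xi,\widetilde\Xi)\le\eta(\sigma\wedge d)/2$ and, for every $j$ and every unit vector $u$,
$$
\#\{m:|\langle V_{m(j)}-\Theta_{m(j)},u\rangle|>\eta b/2\}<g/(2K).\tag{2}
$$
If this step is skipped or infeasible, put $\check\Xi=\widetilde\Xi$.
3. **Decode.** Client $m_0$ minimizes $\|Y_{m_0}-X_{m_0}\theta\|$ over $\theta\in\check\Xi$.
4. **Refit.** For each $j$, link clients whose decoded rows are within $b/2$, and take the connected components as groups. Declare a group zero if its decoded rows are zero. Return least squares under this structure.

### 3.2 The RowMatch Algorithm

Split each client's data into three batches of sizes $\lfloor\eta n\rfloor$, $\lfloor\eta n\rfloor$ and $n-2\lfloor\eta n\rfloor$. Given a matrix $\Theta^0$ and a batch $(X,Y)$ of client $m$ with design columns $x_j$, define the scores

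$$
Z_{m(j)}=\Theta^0_{(j)}+(Y-X\Theta^0)^\top x_j/\|x_j\|^2 .
$$

**Algorithm 2 (RowMatch).**

1. Let $\Theta^0$ be pooled least squares on the first batches.
2. For each $j$, take a best rank-$K$ approximation of the $M\times q$ matrix of second-batch scores. Call one of its rows a *core* row if at least $g$ of its rows lie within $2\eta b$ of it. Greedily choose a maximal $b/2$-separated set of core rows as centers.
3. Assign each third-batch score to its nearest center.
4. Fit least squares on the resulting groups. Declare zero the groups whose fitted norm is below $d/2$, and refit.

## 4. Statistical Consistency: The Sharp Oracle Property

### 4.1 Technical Notation

Limits are taken as $M\to\infty$, with $K\ge2$, $\alpha\in(0,1/(2K)]$, $c_0\ge1$ and $\epsilon\in(0,1)$ fixed. All other parameters may depend on $M$, and $n$ need not grow. Put $L=\log(Mh)$, $\beta=b^2/(4\sigma^2)$, and

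$$
n_1^*=\frac{2L}{\log(1+\beta)},\qquad n_2^*=\frac{2(L+\kappa\log K)}{\log(1+\kappa\beta)},\qquad n^*=n_1^*\vee n_2^*.
$$

Define the pooled error level $r$ by

$$
r^2=\sigma^2\,\frac{s\{q\log(N+N\Lambda/\sigma)+\log p\}}{N}.
$$

We assume (A1) and one of the two versions of (A2).

- **(A1)** $r\ll\sigma\wedge d$.
- **(A2a)** $\Sigma_m=I_p$ for all $m$, and $b\gg\sigma\sqrt{(q+\log p)/N}$.
- **(A2b)** The $\Sigma_m$ are unknown with $I_p\preceq\Sigma_m\preceq c_0I_p$, and $b\gg r$.

Up to logarithms, (A1) combines the sample size condition in Proposition 1 of Zhou et al. with the minimum signal condition in their (C3)(i). Up to the term $\log p$, the gap in (A2a) is the gap in their Theorem 2.

### 4.2 Theoretical Results

**Oracle consistency.**

**Theorem 1.** *Assume (A1) and either (A2a) or (A2b). If $n\ge(1+\epsilon)n^*$, the output $\widehat\Theta$ of RowDecode satisfies*

$$
\inf_{\Theta^*\in\mathcal P}\Pr\big(\text{all groups and zeros are recovered, and }\widehat\Theta=\widehat\Theta^{\rm or}\big)\to1 .
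$$

If client $m$ holds $n_m\ge n$ observations, use $n$ of them in Steps 1–3 and all of them in the refit. The conclusion then holds for the oracle based on all the data.

**Optimality.**

**Theorem 2.** *Let $\Sigma_m=I_p$, and let the noise rows be $N(0,\sigma^2I_q)$. If $n\le(1-\epsilon)n^*$, then*

$$
\sup_{\text{estimators}}\ \inf_{\Theta^*\in\mathcal P}\Pr(\text{all groups are recovered})\to0 .
$$

*This remains true if the estimator is given the true codebook.*

Thus $n^*$ is the sharp minimax threshold under the pooled conditions, and not knowing the codebook costs nothing to first order. The term $n_1^*$ comes from changing one membership. The term $n_2^*$ comes from changing many memberships whose effects nearly cancel.

**Computation.**

**Theorem 3.** *Assume (A1), (A2a) and $s=p\le\kappa q$. Suppose every true set $\Xi^{*j}$ has diameter at most $Bb$, for a fixed $B\ge1$. If*

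$$
n\ge(1+\epsilon)\big(8\sigma^2/b^2+8B^2\kappa+1\big)L,
$$

*then RowMatch, which runs in polynomial time, returns $\widehat\Theta^{\rm or}$ with probability tending to one, uniformly over such $\Theta^*\in\mathcal P$.*

Since $n^*\ge8\sigma^2L/b^2$, this requirement is at most $(1+\epsilon+o(1))n^*$ when $\kappa\beta\to0$. In general it is within a factor $O(1+L\log(1+\kappa\beta))$ of $n^*$.

**Asymptotic distribution.**

**Corollary 1.** *In Theorem 1 or 3, let the noise rows be $N(0,\Omega)$ with $0\prec\Omega\preceq\sigma^2I_q$. For any nonzero deterministic vectors $a$ and $c$, the fitted nonzero group values satisfy*

$$
\frac{a^\top(\widehat\Xi_1-\Xi_1^*)c}{\{a^\top(\mathbb X_1^\top\mathbb X_1)^{-1}a\cdot c^\top\Omega c\}^{1/2}}\ \xrightarrow{D}\ N(0,1).
$$

*Proof.* The matrix $\mathbb X_1$ has at most $sK$ columns. Each has at least $\alpha N\ge sK$ nonzero entries, and all these entries have a joint density. Hence $\mathbb X_1$ has full column rank almost surely. Given the designs, the ratio is exactly standard normal for the oracle, and $\widehat\Theta$ equals the oracle with probability tending to one. ∎

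## 5. Consequences in Special Cases

The sufficiency statements below assume the pooled conditions.

**No assumption on directions.** Take $\kappa=s\to\infty$, with $\beta$ fixed and $\log M=o(s/\log s)$. Then $n^*\sim2s\log K/\log s$. A vanishing number of observations per active predictor is enough.

**Spread directions.** If $\kappa$ and $\beta$ are fixed, then $n^*\sim2\log(Mh)/\log(1+\beta)$. For example, $\kappa=1$ when different predictors vary in orthogonal response directions. Logarithmically many observations then suffice, although a client may have $sq$ nonzero coefficients.

**One observation per client.** If $\kappa=1$ and $\beta\ge(KMh)^{2+2\epsilon}$, Theorem 1 applies with $n=1$.

**Pooled separation is not enough.** Fix all parameters except $M$. Then (A1) and (A2a) hold, and in particular $b\gg\sqrt{q/N_{\min}}$. Yet $n^*\to\infty$. By Theorem 2, no rule for selecting a local minimizer of SROF recovers the groups uniformly.

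## 6. Conclusions

We have replaced the existence of an oracle local minimizer by a sharp condition under which the oracle can be found. The condition depends on the local sample size, and on how the heterogeneous effects overlap in response space.

Our hypotheses are not nested with those of Zhou et al. We assume Gaussian designs and boundedly many groups of comparable size, and our estimators are not minimizers of SROF. RowDecode uses exhaustive search and the class parameters. We do not settle whether $n^*$ is attainable in polynomial time when $\kappa\beta$ does not vanish.

# Appendix

We rescale so that $\sigma=1$ and take $M$ large. The constants $c,C>0$ depend only on $K,\alpha,c_0,\epsilon$ and $B$. All bounds are uniform over the parameter space. We often use $\log(1+tx)\ge t\log(1+x)$ for $t\in[0,1]$ and $x\ge0$.

Besides Fano's inequality and standard net bounds, we use the following two results.

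**Geometric Brascamp–Lieb inequality** (Ball 1989, Barthe 1998). Let $G$ be a standard Gaussian vector, let $Q_j$ be orthogonal projections, and let $c_j>0$ satisfy $\sum_jc_jQ_j=I$. Then for measurable $f_j\ge0$,

$$
\mathbb E\prod_jf_j(Q_jG)^{c_j}\le\prod_j\{\mathbb Ef_j(Q_jG)\}^{c_j}.
$$

The same holds if $\sum_jc_jQ_j\preceq I$. To see this, add weighted rank-one projections with $f\equiv1$.

**Bernstein's inequality** (Vershynin 2018, Section 2.8). An average of $k$ independent centered variables with sub-exponential norms at most $C$ exceeds $t$ in absolute value with probability at most $2e^{-ck(t^2\wedge t)}$.

## A. Proof of Theorem 1

For $D\in\mathbb R^{p\times q}$, put $F_t(D)=\log\det(I_q+tD^\top D/4)$. Let $\lambda_i$ be the eigenvalues of $D^\top D$. For $t\le1$ we have $\partial_tF_t=\sum_i\lambda_i/(4+t\lambda_i)\ge\|D\|^2/(4+\|D\|^2)$. Hence

$$
F_t(D)-F_{t'}(D)\ge\frac{t-t'}5\,(1\wedge\|D\|^2),\qquad0\le t'\le t\le1.\tag{3}
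$$

### A.1 The Sum over All Codewords

**Lemma 1.** *Let $\nu\ge(1-\eta)(1+\epsilon)n^*$ be an integer. Uniformly over $\Xi\in\mathcal C$ and $A\in\mathbb R^{p\times q}$,*

$$
\sum_{\theta\in\Xi}\exp\Big\{-\frac\nu2F_{1-8\eta}(\theta-A)\Big\}\le1+o(1/M).
$$

*Proof.* Put $\beta'=(1-9\eta)\beta$ and $\psi(k)=\frac\nu2\log(1+k\beta')$. Since $(1-10\eta)(1+\epsilon)\ge1+\epsilon/2$,

$$
\psi(1)\ge(1+\epsilon/2)L,\qquad\psi(\kappa)\ge(1+\epsilon/2)(L+\kappa\log K).\tag{4}
$$

*Step 1: factorization.* Let $G$ be a $\nu\times q$ standard Gaussian matrix, and put $t=1-8\eta$. We have $e^{-\nu F_t(D)/2}=\mathbb Ee^{-t\|GD^\top\|^2/8}$ and $\|GD^\top\|^2=\sum_j\|GD_{(j)}\|^2$. The sum in the lemma therefore equals

$$
\mathbb E\prod_{j=1}^p\ \sum_{v\in\Xi^j}e^{-t\|G(v-A_{(j)})\|^2/8}.\tag{5}
$$

*Step 2: removing $A$.* Consider at most $K$ points $w_i$ with mutual squared distances at least $x$, and any point $a$. If every $w_i$ is at distance at least $\sqrt{\log K}$ from $a$, then $\sum_ie^{-\|w_i-a\|^2}\le1$. Otherwise, every point except the nearest has squared distance from $a$ at least

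$$
(\sqrt x-\sqrt{\log K})_+^2\ge(1-\eta)x-\eta^{-1}\log K.
$$

In both cases $\sum_ie^{-\|w_i-a\|^2}\le\varphi((1-\eta)x)$, where

$$
\varphi(x)=\min\{K,\,1+C_1e^{-x}\},\qquad C_1=K^{1+1/\eta}.
$$

Factor $j$ of (5) is at most $1$ if $|\Xi^j|=1$. Otherwise it is at most $f_j=\max_u\varphi(\beta'\|Gu\|^2/2)$, where $u$ ranges over the fewer than $K^2$ normalized differences of points of $\Xi^j$.

*Step 3: separating the rows.* The function $f_j$ depends only on $GP_j$. The maps $G\mapsto GP_j$ are orthogonal projections whose sum is at most $\kappa$ times the identity. Apply the Brascamp–Lieb inequality to $f_j^\kappa$ with $c_j=1/\kappa$. This bounds (5) by

$$
\big(1+K^2\,\mathbb E[\varphi(T)^\kappa-1]\big)^{h/\kappa},\qquad T\sim\beta'\chi^2_\nu/2 .
$$

Since $he^{-L}=1/M$, it remains to prove

$$
\mathbb E[\varphi(T)^\kappa-1]=o(\kappa e^{-L}).\tag{6}
$$

*Step 4: the scalar bound.* We have $\mathbb Ee^{-kT}=e^{-\psi(k)}$. If $\kappa\le\sqrt L$, then (6) follows from (4) and $\varphi(x)^\kappa-1\le\kappa K^\kappa C_1e^{-x}$. Assume from now on that $\kappa>\sqrt L$.

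Put $C_2=eC_1$. Fix an integer $x_0\ge2$ with $C_2e^{-x_0}\le\log K$, and let $x_1=\lceil\log(C_2\kappa)\rceil$. Since $\kappa\le h$, we have $x_0<x_1\le L+C$. Also $\mu:=\mathbb ET\ge\psi(1)\ge x_1+2$.

On $\{T>x_1\}$ we have $\varphi(T)^\kappa-1\le2\kappa C_1e^{-T}$. By (4), this event contributes $o(\kappa e^{-L})$.

For $0<x\le\mu$, Chernoff's bound gives $\Pr(T\le x)\le e^{-I(x)}$, where

$$
I(x)=\sup_{k\ge0}\{\psi(k)-kx\},\qquad I'(x)=-\frac{\mu-x}{\beta'x}.
$$

For an integer $x\in(x_0,x_1]$, the event $\{x-1<T\le x\}$ thus contributes at most $e^{U(x)}$, where $U(x)=C_2\kappa e^{-x}-I(x)$. The event $\{T\le x_0\}$ contributes at most $e^{U_0}$, where $U_0=\kappa\log K-I(x_0)\ge U(x_0)$.

The derivative $U'(x)$ has the sign of $(\mu-x)e^x/x-C_2\kappa\beta'$. The function $(\mu-x)e^x/x$ is nondecreasing on $[2,\mu-2]$, because its logarithmic derivative is $1-1/x-1/(\mu-x)$. Hence $U$ attains its maximum over $[x_0,x_1]$ at an endpoint. At the right endpoint, the choice $k=1$ gives

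$$
U(x_1)\le1+x_1-\psi(1)\le\log\kappa-(1+\epsilon/2)L+C.
$$

For the left endpoint, put $\delta=\min\{1,\epsilon\log K/(4x_0)\}$. We claim that

$$
\psi(\delta\kappa)\ge(1+\epsilon/4)(L+\kappa\log K).
$$

Choose a constant $y_0$ such that $\log(1+\delta y)\ge\frac{1+\epsilon/4}{1+\epsilon/2}\log(1+y)$ for all $y\ge y_0$. If $\kappa\beta'\ge y_0$, the claim follows from (4). Otherwise,

$$
\psi(\delta\kappa)\ge\frac{\delta\kappa\mu}{1+y_0}\ge\frac{\delta\kappa L}{1+y_0}\gg L+\kappa,
$$

because both $\kappa$ and $L$ diverge. This proves the claim. Taking $k=\delta\kappa$ now gives $U_0\le-(1+\epsilon/4)L$.

There are $O(L)$ intervals, so $\{T\le x_1\}$ contributes $O(L\kappa e^{-(1+\epsilon/4)L})$. This proves (6). ∎

### A.2 Accuracy of the Codebook

Fix $m_0$. The true array on the other clients is admissible and has the true codebook $\Xi^*$.

**Lemma 2.** *With probability $1-o(1/M)$,*

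$$
\varrho_2(\widetilde\Xi,\Xi^*)\le Cr,\qquad\varrho_2(\check\Xi,\Xi^*)\le\eta(1\wedge d),\qquad\varrho_\infty(\check\Xi,\Xi^*)\le\eta b .
$$

*Proof. The pilot.* Let $\nu=n-n'$. On the unreserved observations, define $R_m(\theta)=\|Y_m-X_m\theta\|^2-\|E_m\|^2$. With $D=\theta-\Theta_m^*$, sub-Gaussianity and $\Sigma_m\succeq I$ give

$$
\mathbb Ee^{-R_m(\theta)/4}\le\mathbb Ee^{-\|X_mD\|^2/8}\le e^{-\nu F_1(D)/2}.
$$

Define

$$
W=\sum_{\Xi\in\mathcal N}\ \prod_{m\ne m_0}\ \sum_{\theta\in\Xi}\exp\Big\{-\frac{R_m(\theta)}4+\frac{\eta\nu}{10}\big(1\wedge\|\theta-\Theta^*_m\|^2\big)\Big\}.
$$

By independence, (3) and Lemma 1, $\mathbb EW\le|\mathcal N|(1+o(1/M))^M\le2|\mathcal N|$. Hence $W\le2M^2|\mathcal N|$ with probability at least $1-M^{-2}$. By (1), $\log(2M^2|\mathcal N|)\le CNr^2$.

Round $\Xi^*$ to the net, keeping the memberships. This gives a feasible array $\Theta^\circ$ with $\|\Theta_m^\circ-\Theta_m^*\|^2\le s/N^4$. Since $s\le N$ by (A1), we have $\mathbb E|\sum_mR_m(\Theta_m^\circ)|\le C/N$. Also $Nr^2\to\infty$. By Markov's inequality and the optimality of $\widetilde\Theta$, we get $\sum_mR_m(\widetilde\Theta_m)\le Nr^2$ with probability $1-o(1/M)$.

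The array $\widetilde\Theta$ indexes one term in the expansion of $W$. On these two events, therefore,

$$
\sum_{m\ne m_0}\big(1\wedge\|\widetilde\Theta_m-\Theta_m^*\|^2\big)\le CMr^2.\tag{7}
$$

Call $m$ *good* if $\|\widetilde\Theta_m-\Theta^*_m\|\le1$. Since $r\to0$, at most $g/(4K)$ clients are not good.

Let $a_j$ be the Hausdorff distance between $\widetilde\Xi^j$ and $\Xi^{*j}$. Some value in one of these sets is at distance at least $a_j$ from every value in the other. At least $g$ clients take this value, so at least $g/2$ good clients have error at least $a_j$ in row $j$. Summing over $j$ and using (7) gives $(g/2)\sum_ja_j^2\le CMr^2$. This is the first bound.

If Step 2 is skipped, then $r\ll1\wedge b\wedge d$, and the other two bounds follow.

*The sharpening step.* Now $\Sigma_m=I$, $b\le1$ and $n\ge8L/b^2$, so $n'\ge\eta n/2$. Condition on the unreserved data, on the events above. We first show that the true array is feasible in Step 2. It meets the distance constraint by the first bound and (A1).

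Let $m$ be good, let $u$ be a unit vector, and put $w=(\Theta^*_m-\widetilde\Theta_m)u$. Write $(x_i,e_i)$ for the reserved design and noise rows. Then

$$
\langle V_{m(j)}-\Theta^*_{m(j)},u\rangle=\frac1{n'}\sum_{i=1}^{n'}\big\{x_{ij}(x_i^\top w+e_i^\top u)-w_j\big\}.
$$

The summands are centered and independent across observations and clients. Their sub-exponential norms are at most $C$, since $\|w\|\le1$.

Suppose the true array violates (2). Then there are a row $j$, a set of $k=\lceil g/(4K)\rceil$ good clients, and signs such that

$$
\Big\|\sum\pm(V_{m(j)}-\Theta^*_{m(j)})\Big\|>k\eta b/2.
$$

Apply Bernstein's inequality on a $1/2$-net of the unit sphere, and take a union bound over rows and signed sets. The probability of a violation is at most $2p\,3^M5^qe^{-cNb^2}$. This is $o(1/M)$, because $Nb^2\gg q+\log p$ and $Nb^2\ge8ML$.

Finally, suppose the true array is feasible and compare it with the selected array. Any value of row $j$ in either array is taken by at least $g$ clients. At least $g/K$ of them share a single value in the other array. Let $u$ point along the difference of these two values. By (2), one of these clients is outside both exceptional sets, so the two values are within $\eta b$. This gives the third bound. The second follows from the triangle inequality. ∎

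### A.3 Details of the Proof of Theorem 1

Condition on the data of the clients $m\neq m_0$, on the event of Lemma 2. Drop the index $m_0$. Let $\theta^\circ\in\check\Xi$ be obtained by replacing each row of $\Theta^*$ by its nearest value in $\check\Xi$, and put $H=\Theta^*-\theta^\circ$. Then $\|H\|\le\eta(1\wedge d)$, and every row of $H$ has norm at most $\eta b$.

Fix a codeword $\theta\ne\theta^\circ$. Put $D=\theta-\theta^\circ$ and let $J$ be its set of nonzero rows, so that $\|D\|^2\ge|J|b^2$. Split $H=H_1+H_2$ as follows.

- If Step 2 was used, $H_1$ is the restriction of $H$ to the rows in $J$.
- If Step 2 was skipped, $H_1=H$ and $H_2=0$. In this case $\|H\|\le Cr\ll1\wedge b$.

In both cases

$$
\|\Sigma^{1/2}H_1\|^2\le\eta^2(1\wedge\|D\|^2).\tag{8}
$$

Moreover, $E'=E+XH_2$ is independent of $(XD,XH_1)$. In the first case this holds because the columns of $X$ are independent. The rows of $E'$ are independent and sub-Gaussian with variance proxy $1+\eta^2$.

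If $\theta$ fits at least as well as $\theta^\circ$, then $\|XD\|^2\le2\langle E'+XH_1,XD\rangle$. This implies

$$
(1-\eta)\|XD\|^2-2\langle E',XD\rangle-\eta^{-1}\|XH_1\|^2\le0.
$$

Apply Chernoff's bound with parameter $1/4$ and integrate over $E'$. The probability of this event is at most

$$
\mathbb E\exp\Big\{-\frac{1-3\eta}8\|XD\|^2+\frac{\|XH_1\|^2}{4\eta}\Big\}=\det(I+A_1-A_2)^{-n/2},
$$

where

$$
A_1=\frac{1-3\eta}4\,\Sigma^{1/2}DD^\top\Sigma^{1/2},\qquad A_2=\frac1{2\eta}\,\Sigma^{1/2}H_1H_1^\top\Sigma^{1/2}.
$$

By (8), $\operatorname{tr}A_2\le\frac\eta2(1\wedge\|D\|^2)\le\frac12$. Hence

$$
\det(I+A_1-A_2)\ge\det(I+A_1)(1-\operatorname{tr}A_2)\ge\det(I+A_1)\,e^{-2\operatorname{tr}A_2}.
$$

Using $\Sigma\succeq I$ and (3), we obtain

$$
\log\det(I+A_1-A_2)\ge F_{1-3\eta}(D)-\eta(1\wedge\|D\|^2)\ge F_{1-8\eta}(D).
$$

Now apply Lemma 1 with $A=\theta^\circ$. The term $\theta=\theta^\circ$ equals $1$, so the other terms sum to $o(1/M)$. Thus client $m_0$ decodes $\theta^\circ$ with probability $1-o(1/M)$.

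By a union bound, with probability tending to one every decoded row of every client is within $\eta(b\wedge d)$ of the truth. Linking at distance $b/2$ then gives the true groups. Nonzero values, true or decoded, have norm at least $d$, so the zeros are also correct. The refit is therefore $\widehat\Theta^{\rm or}$. ∎

## B. Proof of Theorem 2

### B.1 Reduction to One Block

Take $\lfloor h/\kappa\rfloor\le q$ disjoint blocks of $\kappa$ rows. Rows in block $i$ take the values $(d+kb)u_i$ for $0\le k<K$, where $u_i$ is the $i$th coordinate vector of $\mathbb R^q$. All other rows are zero. This codebook lies in $\mathcal C$.

For each $k$, give $\lceil\alpha M\rceil$ fixed clients the label $k$ in every active row. This places the array in $\mathcal P$, and ensures that the groups determine the labels. Give the remaining clients, of which there are at least $M/3$, independent uniform labels.

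The problem now splits into at least $Mh/(6\kappa)$ independent copies of

$$
y=bXz+\omega,\qquad z\text{ uniform on }\{0,\dots,K-1\}^\kappa,
$$

where $X\in\mathbb R^{n\times\kappa}$ and $\omega\in\mathbb R^n$ are standard Gaussian. Least squares is the Bayes rule for one copy. Let $P_e$ be its error probability. The overall Bayes success probability is at most $\exp\{-P_eMh/(6\kappa)\}$, so it suffices to prove

$$
P_e\gg\kappa e^{-L}.\tag{9}
$$

Note that $\kappa e^{-L}\le1/M\to0$. Fano's inequality and the Gaussian bound on entropy give

$$
P_e\ge1-\frac{\frac n2\log(1+4K^2\kappa\beta)+\log2}{\kappa\log K}.\tag{10}
$$

Let $Q$ be the standard normal tail function. If some $\tilde z\ne z$ has $\|bX(\tilde z-z)\|\le x$, the error probability given $(X,z)$ is at least $Q(x/2)$.

### B.2 A Collision Bound

**Lemma 3.** *If $\kappa\beta\ge1$, then $P_e\ge e^{-Cn}\min\{1,\,K^{(1-\epsilon)\kappa}(\kappa\beta)^{-n/2}\}$.*

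*Proof.* Since $Q(\sqrt n/2)\ge e^{-Cn}$, it suffices to prove a bound of this form for the probability that $\|bX(\tilde z-z)\|\le\sqrt n$ for some $\tilde z\ne z$.

Put $k=\lceil\epsilon\kappa\rceil$. Split $z=(z',z'')$ and $X=(X',X'')$, where $z''$ has $k$ coordinates. Write $a(z')=bX'z'$. Call $z'$ *isolated* if no $\tilde z'\neq z'$ has $a(\tilde z')$ within $\sqrt n$ of $a(z')$. If $z'$ fails to be isolated with probability at least $1/4$, we are done.

Otherwise, call $z'$ *regular* if it is isolated and $\|a(z')\|\le R:=2Kb\sqrt{\kappa n}$. Let $f(X')$ be the fraction of regular vectors. Markov's inequality gives $\mathbb Ef\ge1/2$.

Form $\tilde z''$ by changing each coordinate of $z''$ by $\pm1$, staying in range. Then $w=bX''(z''-\tilde z'')$ has law $N(0,kb^2I_n)$ and is independent of $(X',z')$.

Suppose $z'$ is regular. Consider the balls of radius $\sqrt n/2$ centered at $a(\tilde z')-a(z')$, for regular $\tilde z'$. If $w$ falls in one of them, then $\tilde z=(\tilde z',\tilde z'')$ is as required. There are $fK^{\kappa-k}$ such balls. They are disjoint, each contains a unit cube, and all lie within $3R$ of the origin. On them the density of $w$ is at least

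$$
(2\pi kb^2)^{-n/2}e^{-9R^2/(2kb^2)}\ge(\kappa\beta)^{-n/2}e^{-Cn}.
$$

The required probability is thus at least $\mathbb E[f^2]K^{\kappa-k}(\kappa\beta)^{-n/2}e^{-Cn}$. Finally, $\mathbb Ef^2\ge1/4$ and $\kappa-k\ge(1-\epsilon)\kappa-1$. ∎

### B.3 Details of the Proof of Theorem 2

By passing to subsequences, we may assume that one of the following cases holds for all $M$.

**Case 1: $n\le(1-\epsilon/2)n_1^*$.** Equivalently, $\frac n2\log(1+\beta)\le(1-\epsilon/2)L$.

(a) Suppose $\kappa\le L^4$. Change one label by $\pm1$, and use $Q(x)\ge ce^{-(1+\epsilon/4)x^2/2}$ for $x\ge0$. This gives

$$
P_e\ge\mathbb EQ\big(\sqrt{\beta\chi_n^2}\big)\ge c\{1+(1+\epsilon/4)\beta\}^{-n/2}\ge ce^{-(1-\epsilon/4)L},
$$

which implies (9).

(b) Suppose $\kappa>L^4$ and $n\le L^2$. The numerator in (10) is at most $\frac n2\log(4K^2\kappa)+L+1=O(L^3)$. Hence $P_e\to1$.

(c) Suppose $n>L^2$. Then $\beta\to0$ and $n\beta/2\le(1-\epsilon/3)L$. Fix a small $\gamma>0$. Condition on $z$ and on $\omega$ with $\|\omega\|^2\ge(1-\gamma)n$, an event whose probability tends to one.

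For each $j$, choose an allowed change $\pm1$ of label $j$. It strictly improves the fit when $\pm2\langle x_j,\omega\rangle>b\|x_j\|^2$. These $\kappa$ events are conditionally independent.

Let $\zeta$ be the component of $x_j$ along $\pm\omega$, so that $\|x_j\|^2=\zeta^2+\chi^2_{n-1}$ with independent terms. Put $t=(1+\gamma)\sqrt{n\beta/(1-\gamma)}$. Since $(t+1)^2=O(L)\le\gamma n$, event $j$ occurs whenever $\chi^2_{n-1}\le n$ and $t<\zeta\le t+1$. For small enough $\gamma$, its probability is therefore at least

$$
ce^{-(t+1)^2/2}\ge e^{-(1-\epsilon/4)L}.
$$

Hence $P_e\ge c\min\{1,\kappa e^{-(1-\epsilon/4)L}\}$, which implies (9).

**Case 2: $(1-\epsilon/2)n_1^*<n\le(1-\epsilon)n_2^*$.** Here

$$
1+\frac\epsilon2\le\frac{n_2^*}{n_1^*}\le1+\frac{\log K}L\cdot\frac{\kappa\beta}{\log(1+\kappa\beta)}\le1+\frac{(1+\kappa\beta)\log K}L,
$$

so $\kappa\beta\to\infty$. Put $S=\frac n2\log(1+\kappa\beta)$. Then $n=o(S)$ and $S\le(1-\epsilon)(L+\kappa\log K)$.

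If $S\le(1-\epsilon/2)\kappa\log K$, the numerator in (10) is $(1+o(1))S$, and so $P_e\ge\epsilon/3$.

Otherwise $\kappa\log K\le2L/\epsilon$. Then $\kappa=O(L)$, $S=O(L)$ and $n=o(L)$. Lemma 3 gives $P_e\ge e^{-(1-\epsilon+o(1))L}$.

In both situations (9) holds. ∎

## C. Proof of Theorem 3

Put $v^2=1+B^2\kappa b^2$. Here $L=\log(Mp)$. Since $2/\log(1+x)\le2/x+1$, the assumption on $n$ gives

$$
\frac n2\log\Big(1+\frac{b^2}{4v^2}\Big)\ge(1+\epsilon)L,\qquad n\ge\frac{8v^2L}{b^2}\ge8L.\tag{11}
$$

Conditions (A1) and (A2a), together with $\kappa\le p$, give $N\gg pq$ and $Nb^2\gg v^2(q+\log p)$.

We use a standard consequence of Bernstein's inequality and a $1/4$-net. If a matrix has $N'$ independent $1$-sub-Gaussian rows in dimension $p'\le N'$, its Gram matrix is within $O_p(\sqrt{N'p'})$ of its mean in operator norm.

*Step 1.* Let $\bar\Theta=M^{-1}\sum_m\Theta^*_m$. Row $j$ of $\Theta^*_m-\bar\Theta$ lies in the range of $P_j$ and has norm at most $Bb$. Therefore

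$$
\|\Theta_m^*-\bar\Theta\|_{\rm op}^2\le B^2b^2\Big\|\sum_jP_j\Big\|_{\rm op}\le B^2\kappa b^2.
$$

On the first batches,

$$
\Big(\sum_mX_m^\top X_m\Big)(\Theta^0-\bar\Theta)=\sum_mX_m^\top\{X_m(\Theta_m^*-\bar\Theta)+E_m\}.
$$

The right side has mean zero, and each of its entries has variance at most $CNv^2$. The Gram matrix on the left is at least $cNI$ with probability tending to one. Hence $\|\Theta^0-\bar\Theta\|=O_p(v\sqrt{pq/N})=o_p(v)$.

We may thus condition on first batches for which $1+\|\Theta^*_m-\Theta^0\|_{\rm op}^2\le(1+\eta)v^2$ for all $m$. In a later batch, the other design columns are independent of $x_j$. Given $x_j$, the error $Z_{m(j)}-\Theta^*_{m(j)}$ is therefore sub-Gaussian with variance proxy $(1+\eta)v^2/\|x_j\|^2$. These errors are independent across clients.

*Step 2.* We have $\Pr(\chi^2_k\le xk)\le(ex)^{k/2}$ for $x<1$. Since $n\ge8L$, there is a small constant $c$ such that all $Mp$ second-batch columns have squared norm at least $cn$, with probability tending to one.

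Fix $j$, and condition on the $j$th columns, assuming they satisfy this bound. Every bilinear form of the $M\times q$ error matrix in unit vectors is then sub-Gaussian with proxy $Cv^2/n$. Using $1/4$-nets of both spheres, its squared operator norm is at most

$$
Cv^2(M+q+\log p)/n=o(Mb^2)
$$

with probability at least $1-e^{-M}/p$. Take a union bound over $j$.

The signal matrix has rank at most $K$. So the squared Frobenius error of the rank-$K$ approximation is at most $8K$ times the last display. Consequently, all but $o(M)$ of its rows are within $\eta b$ of their true values.

Every such accurate row is a core row. Every core row is within $2\eta b$ of an accurate row, and hence within $3\eta b$ of a true value. The greedy selection therefore returns exactly one center within $3\eta b$ of each true value, and no other centers.

*Step 3.* Condition on these centers. They are at least $(1-6\eta)b$ apart. Preferring a given wrong center to the right one requires the score error to be at least $(1-12\eta)b/2$ in a fixed direction. By (11), this has probability at most

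$$
\mathbb E\exp\Big\{-\frac{(1-12\eta)^2b^2\|x_j\|^2}{8(1+\eta)v^2}\Big\}\le\Big\{1+\frac{(1-25\eta)b^2}{4v^2}\Big\}^{-(1-2\eta)n/2}\le e^{-(1+\epsilon/4)L}.
$$

There are at most $Ke^L$ such comparisons, so all groups are recovered with probability tending to one.

*Step 4.* The design for the true groups has at most $Kp$ columns and independent $1$-sub-Gaussian rows. Its expected Gram matrix is diagonal, with entries at least $\alpha N$. Its smallest Gram eigenvalue is thus at least $\alpha N/2$ with probability tending to one.

Least squares on the true groups therefore has Frobenius error $O_p(\sqrt{pq/N})$, which is $o_p(d)$ by (A1). Thresholding at $d/2$ identifies the zero groups, and the refit equals $\widehat\Theta^{\rm or}$. ∎
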